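# The Cost of Converting Online Prediction into Private Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to an online learner with mistake bound $d$ are needed to turn it into a differentially private PAC learner. The answer is $d^{(1\pm o(1))d}$. The access we allow is that used by Bun, Livni, and Moran (FOCS 2020), whose conversion has doubly exponential cost: one may run the online learner, evaluate its hypotheses, and find a point on which two of them differ. The lower bound is unconditional. It holds for improper learners and for any number of examples.

The same quantity governs global stability. A conversion that makes $Q$ calls has stability at most $Q\cdot d^{-(1-o(1))d}$, while a new recursive conversion attains stability $\Omega(1/(d+1)!)$ with $2^{O(d)}$ calls.

## 1 Introduction

This paper asks how far the conversion from online learning to private learning in [BLM20] can be improved.

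**Private and Online Learning.** A binary concept class is PAC learnable under approximate differential privacy exactly when its Littlestone dimension $d$ is finite [ALMM19, BLM20]. This dimension is also the optimal mistake bound in online prediction [Lit88]. The private learner of [BLM20] uses a number of examples doubly exponential in $d$. Later work reduced this to $\tilde O(d^6)$ [GGKM21], then $\tilde O(d^5)$ [Lyu25], and then $\tilde O(d)$ [MY26].

**Global Stability.** The proof in [BLM20] passes through a learner that is *globally stable*: for each realizable distribution, it outputs one particular accurate hypothesis with probability at least $\eta$. Their learner has $\eta=2^{-2^{O(d)}}$. Chase, Moran, and Yehudayoff [CMY23] related this parameter to list replicability. A list bound of Blondal et al., reported in [Zha26, Section 25.3], gives $\eta=2^{-O(d\log d)}$ for learners with full knowledge of the class.

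**Black-Box Conversions.** The algorithms of [GGKM21, Lyu25] inspect the class, for instance by computing the Littlestone dimensions of its subclasses. The original algorithm needs much less. It runs an online learner on sequences of its choice and evaluates the resulting hypotheses. When two hypotheses differ, it picks a point of disagreement. Its authors observe that any optimal online learner can play this role.

We call an algorithm with only this access a *black-box conversion*. Such conversions are in the spirit of the oracle-efficient private algorithms of Neel, Roth, and Wu [NRW19]. To our knowledge, the doubly exponential bound of [BLM20] was the best known for their cost.

**Earlier Lower Bounds.** The closest negative result is due to Bun, Cohen, and Desai [BCD24], building on Bun and Zhandry [BZ16]. Under cryptographic assumptions, they construct a class with a polynomial-time online learner and no polynomial-time private learner. Their private learner is not given a way to find disagreements, and their result does not identify the cost as a function of $d$.

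**Organization.** Section 1.1 states the results and Section 2 explains the ideas behind them. Section 3 fixes the model. Sections 4–6 contain the proofs, and Section 7 lists open questions.

### 1.1 Main Results

Logarithms are to base two. For $d\ge4$ put
$$\kappa(d)=\max_{B\in\{2,\dots,d-2\}}B^{\,d-B-1}.$$
Taking $B=\lceil d/\log d\rceil$ shows that $\log\kappa(d)\ge d\log d-d\log\log d-O(d)$.

**Theorem 1 (Lower Bound).** *Let $d\ge4$. Consider a black-box conversion for online learners with mistake bound $d$ that uses $n$ examples and $Q$ calls.*

1. *If it is $\eta$-globally stable with accuracy $1/4$, then $Q/\eta\ge\kappa(d)/16$.*
2. *If it is $(1/4,1/4)$-accurate and $(\varepsilon,\delta)$-differentially private, with $\varepsilon<\infty$ and $\delta\le1/(2n)$, then $Q\ge\kappa(d)/64$.*

*Both statements hold even if the conversion has to work only when the domain is finite, the class has Littlestone dimension exactly $d$, and the disagreement point returned is always the least one.*

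A condition on $\delta$ is necessary, since running a nonprivate learner on a random subsample of fixed size gives $\delta=O_d(1/n)$.

**Theorem 2 (Upper Bound).** *For every $d\ge1$ and $\alpha,\beta,\varepsilon,\delta\in(0,1)$, the following black-box conversions exist.*

1. *A conversion that is $\eta$-globally stable with accuracy $\alpha$, where*
$$\eta=\frac1{209\,(d+1)!},$$
*and that uses $O(2^dd/\alpha)$ examples and calls.*
2. *An $(\alpha,\beta)$-accurate, $(\varepsilon,\delta)$-differentially private conversion that uses $2^{O(d)}P$ examples and $d!\,2^{O(d)}P$ calls, where $P=\mathrm{poly}(1/\alpha,1/\varepsilon,\log(2/\beta\delta))$.*

**Corollary 3 (The Cost of Conversion).** *Fix $\alpha=\beta=1/4$. Both of the following quantities equal $d^{(1\pm o(1))d}$:*

- *the optimal ratio $Q/\eta$ for globally stable conversions;*
- *the optimal number of calls for accurate conversions that are $(0.1,1/(2n))$-differentially private.*

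The first version of [BLM20] claimed single-exponential bounds, which the authors later corrected to doubly exponential ones. Our results show which part of the original claim their form of access can deliver. Single-exponential private *sample* complexity is attainable. Stability $2^{-O(d)}$ with $2^{O(d)}$ calls is not, and neither is privacy with $2^{O(d)}$ calls.

Theorem 1 concerns conversions that accept every optimal online learner. It does not constrain algorithms that inspect the class, or algorithms tailored to one particular online learner.

## 2 Proof Overview

### 2.1 The Lower Bound: Few Calls $\implies$ Traceable Outputs

Our online learner reveals the target concept after making $d$ mistakes on a correctly labeled sequence. Until then, its hypotheses depend on the particular examples from which they were built.

The difficulty is to make mistakes hard to force. Whenever two hypotheses disagree, one of them is wrong, so each mistake seems to cost only one guessed bit. We make almost every mistake cost nearly $\log d$ bits.

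Each point $u$ has a secret password in $[B]$, and the target labels the *key* $(u,b)$ positively exactly when $b$ is that password. The learner bets on the password of its first positive example and changes the bet whenever it is refuted. These bets supply points of disagreement between different hypotheses, but they account for at most $B-1$ mistakes along any sequence. Almost every other mistake requires the conversion to present a new correct password. It receives no feedback until about $d-B$ passwords are correct simultaneously.

We must also prevent the conversion from combining hypotheses into a canonical one, for example by a majority vote. For this we hide *probe* points in the domain. A probe looks positive relative to some training examples and negative relative to the others. The values of an accurate output on the probes then identify a training example. This is the linear tracing technique of [BSW06]; tracing was used against privacy in [DNRRV09, BZ16].

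### 2.2 The Upper Bound: Self-Reproducing Hypotheses $\implies$ Stability

The tournament of [BLM20] builds a sequence with $k+1$ mistakes from two independent sequences with $k$ mistakes. It guesses a label at each of about $2^d$ nodes, which causes the double exponential.

We instead let the hypothesis $g$ obtained from the first sequence supply *all* the guesses needed for the second. If the second run ends with $g$ again, then $g$ has been reproduced from fresh data. If this happens often, $g$ is the stable hypothesis we want.

Otherwise, one more disagreement extends the second sequence to $k+1$ mistakes. Either that sequence is correctly labeled, or $g$ is wrong at one of its $k+1$ points, in which case we can extend the first sequence. Thus level $k$ needs a single guess among $k+2$ options. A similar case distinction underlies the irreducibility method of [GGKM21, Lyu25], where it is applied to subclasses of known dimension.

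## 3 Preliminaries

### 3.1 PAC Learning and Online Learning

Domains $X$ are countable, and hypotheses are functions $X\to\{\pm1\}$. For a distribution $\mathcal D$ over examples, write $\mathrm{loss}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The distribution is *realizable* by a class $\mathcal H$ if some $c\in\mathcal H$ has loss zero. Concatenation of sequences is denoted by $\circ$.

An *online learner* $L$ maps every finite sequence of examples, realizable or not, to a hypothesis. It *errs* at position $i$ of $\sigma=((x_1,y_1),(x_2,y_2),\dots)$ if $L(\sigma_{<i})(x_i)\ne y_i$. It has *mistake bound* $d$ for $\mathcal H$ if it errs at most $d$ times on every sequence labeled by a member of $\mathcal H$. The least possible mistake bound equals the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$, which is at least the VC dimension [Lit88].

### 3.2 Black-Box Conversions

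There are two kinds of calls to $L$:

- $\mathsf{Eval}(\sigma,x)$ returns $L(\sigma)(x)$.
- $\mathsf{Diff}(\sigma,\tau)$ returns "equal" if $L(\sigma)=L(\tau)$. Otherwise it returns a point where they differ, chosen by an arbitrary fixed rule.

**Definition 4 (Black-Box Conversion).** A conversion for mistake bound $d$ is a randomized algorithm that receives the domain $X$ and $n$ examples, and makes at most $Q$ calls. It outputs a deterministic program that, given $x\in X$, makes at most $Q$ calls and returns a label. The *output hypothesis* is the function computed by this program.

Each call contains at most $\ell$ points. The numbers $n,Q,\ell$ are finite and do not depend on $X$, the class, or $L$. Other computation is unrestricted.

The conversion is *$\eta$-globally stable with accuracy $\alpha$* if the following holds whenever $L$ has mistake bound $d$ for $\mathcal H$ and $\mathcal D$ is realizable by $\mathcal H$: some hypothesis of loss at most $\alpha$ is output with probability at least $\eta$ on $S\sim\mathcal D^n$. It is *$(\alpha,\beta)$-accurate* if, in the same circumstances, its output has loss at most $\alpha$ with probability at least $1-\beta$.

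### 3.3 Differential Privacy

A conversion is *$(\varepsilon,\delta)$-differentially private* [DMNS06] if, for every $L$ as above, its outputs $h,h'$ on any two samples differing in one example satisfy
$$\Pr[h\in E]\le e^\varepsilon\Pr[h'\in E]+\delta$$
for every set $E$ of hypotheses.

As in [BLM20], stability and privacy concern the output as a function. The program describing it may contain training examples. Requiring the description to be private as well would only strengthen the hypothesis of Theorem 1, and Theorem 2 does not claim that stronger property.

## 4 Conversions with Few Calls Are Traceable

### 4.1 Theorem Statement

Fix a conversion with parameters $n,Q,\ell$, fix $B\in\{2,\dots,d-2\}$, and put $t=d-B-1$. Asymptotic notation in this section refers to an auxiliary integer $J\to\infty$, with these parameters held fixed.

**Theorem 5.** *For all sufficiently large $J$ there is a random instance $(X,\mathcal H,L,\mathcal D)$ in which $X$ is finite and ordered, $\mathrm{Ldim}(\mathcal H)=d$, the learner $L$ has mistake bound $d$, and $\mathsf{Diff}$ returns least disagreements. The distribution $\mathcal D$ is realizable and gives each example probability at most $1/J$.*

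*Each instance comes with a map assigning to every hypothesis $h$ a set $\mathrm{Acc}(h)\subseteq X$ of accused points. The output $h$ of the conversion on $S\sim\mathcal D^n$ satisfies:*

1. $\Pr[\mathrm{Acc}(h)\text{ contains a point not in }S]=o(1)$.
2. $\Pr[\mathrm{loss}_{\mathcal D}(h)\le1/4\text{ and }\mathrm{Acc}(h)=\emptyset]\le16QB^{-t}+o(1)$.

*The probabilities are over the instance, the sample, and the coins of the conversion.*

### 4.2 The Online Learner

Let $U=[N]$ with $N>\ell$. A *world* consists of a simple graph on $U$, a distinguished clique whose vertices are called *roots*, and a password function $\pi:U\to[B]$.

The domain $X$ consists of the *keys* $(u,b)\in U\times[B]$ and the vertices $u\in U$, in a fixed order that puts all keys first. A key $(u,b)$ is *true* if $b=\pi(u)$. The target $c$ labels the roots and the true keys $+1$, and everything else $-1$.

> **The Learners $L_0$ and $L$**
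>
> The hypothesis $L_0(\sigma)$ is defined as follows.
>
> 1. A point that occurs in $\sigma$ receives the label of its first occurrence.
> 2. The *anchor* $a$ is the first vertex that occurs in $\sigma$ with label $+1$. The *bet* is the key $(a,b)$ with the least $b$ such that $(a,b)$ does not occur in $\sigma$ with label $-1$. The bet, if it exists, receives $+1$. All other unseen keys receive $-1$.
> 3. Let $K(\sigma)$ be the set of keys that received $+1$. An unseen vertex receives $+1$ exactly when it is adjacent to $u$ for some $(u,b)\in K(\sigma)$.
>
> A sequence *unlocks* if it has a prefix that is labeled by $c$ and on which $L_0$ errs $d$ times. Set $L(\sigma)=c$ if $\sigma$ unlocks, and $L(\sigma)=L_0(\sigma)$ otherwise.

By construction, $L$ errs at most $d$ times on any sequence labeled by $c$.

A call *mentions* a vertex $u$ if it contains $u$ or a key $(u,b)$.

**Lemma 6 (Locality).** *The answer to a given call to $L_0$ is determined by the subgraph induced on the mentioned vertices. The answer to a given call to $L$ is determined by that subgraph, by which mentioned vertices are roots, and by $\pi$.*

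*Proof.* The set $K(\sigma)$ depends only on $\sigma$, and the first coordinates of its keys are mentioned. This settles $\mathsf{Eval}$ for $L_0$.

If $K(\sigma)\ne K(\tau)$, the least disagreement between $L_0(\sigma)$ and $L_0(\tau)$ is the least key in the symmetric difference. If $K(\sigma)=K(\tau)$, the two hypotheses can differ only at vertices occurring in $\sigma$ or $\tau$. This settles $\mathsf{Diff}$ for $L_0$.

The additional information allowed for $L$ determines $c$ on all points of the call, and hence determines which sequences unlock. It remains to consider $\mathsf{Diff}$ when some sequence unlocks. If both do, the answer is "equal". If only $\sigma$ does, then $c$ and $L_0(\tau)$ differ on a key, because there are $N$ true keys and $|K(\tau)|\le\ell<N$. The least such key depends only on $\pi$ and $\tau$. ∎

**Lemma 7 (Unlocking Requires Passwords).** *Suppose that at most one non-root vertex has a neighbor. If $\sigma$ unlocks, then at least $t$ distinct keys occur in $\sigma$ with label $+1$, and the first $t$ of them are true.*

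*Proof.* Consider the mistakes of $L_0$ on a prefix labeled by $c$. Each occurs at a previously unseen point and has one of four types.

- *A root is predicted negative.* Once an anchor $a$ exists, it is a root. A bet then exists too, because $(a,\pi(a))$ is never labeled $-1$. So all unseen roots are predicted positive from then on. A mistake of this type creates an anchor, and therefore happens at most once.
- *A non-root vertex is predicted positive.* That vertex has a neighbor, so this happens at most once.
- *A false key is predicted positive.* That key is the bet. The anchor never changes, so this happens at most $B-1$ times.
- *A true key is predicted negative.*

Among $d$ mistakes, at least $d-B-1=t$ have the last type. They involve distinct keys, and every positively labeled key in the prefix is true. ∎

### 4.3 The Random Instance

Take an abstract graph with a clique of roots $R=\{\rho_1,\dots,\rho_J\}$ and disjoint sets of *probes* $W_0,\dots,W_J$, each of size $J^6$. Every node of $W_j$ is adjacent to exactly $\rho_1,\dots,\rho_j$. In particular, the nodes of $W_0$ are isolated.

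Let $N=J^{10}$. Place these $O(J^7)$ nodes in $U$ by a uniformly random injection, and make all remaining vertices isolated non-roots. Choose $\pi$ uniformly and independently. This defines a random world.

The distribution $\mathcal D$ gives a uniform root with probability $1/2$ and a uniform member of $W_0$ with probability $1/2$, labeled by $c$.

To define $\mathcal H$, choose $d$ false keys whose first coordinates are isolated. The class consists of $c$ and the $2^d$ concepts whose positive sets are subsets of these keys. On a sequence labeled by one of the latter concepts there is no anchor, and $L_0$ errs only at first occurrences of positive keys. These keys are false, so the sequence never unlocks. Hence $L$ has mistake bound $d$ for $\mathcal H$. Since $\mathcal H$ shatters $d$ points, $\mathrm{Ldim}(\mathcal H)=d$.

For $C\in\{R,W_0,\dots,W_J\}$, let $p_C(h)$ be the fraction of $C$ that $h$ labels $+1$. Define
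$$\mathrm{Acc}(h)=\Bigl\{\rho_j:\ p_{W_j}(h)-p_{W_{j-1}}(h)\ge\frac1{4J}\Bigr\}.$$

#### 4.3.1 Sparse Worlds

We generate the sample by first drawing abstract nodes and then looking up their positions. Let $\Omega$ record the sampled nodes in order, their positions, the function $\pi$, and the coins of the conversion. Let $\Gamma_\Omega$ be the world with passwords $\pi$ in which only the sampled nodes are placed. Call all other vertices *free*. In $\Gamma_\Omega$ they are isolated non-roots.

For $C\in\{R,W_0,\dots,W_J\}$ and a free vertex $x$, define $F_C(x)\in\{0,1\}$ by the following experiment.

1. Run the conversion on the sample, using the learner $L$ of $\Gamma_\Omega$.
2. Add one unsampled node of $C$ to $\Gamma_\Omega$ at position $x$.
3. Run the output program on $x$, using the learner $L$ of the enlarged world. Set $F_C(x)=1$ if it returns $+1$, and $F_C(x)=0$ otherwise.

The sample lies in $R\cup W_0$, so the enlarged world does not depend on which unsampled node of $C$ is used. Let $\varphi_C$ be the average of $F_C$ over the free vertices. It is a function of $\Omega$.

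**Lemma 8.** *For the output $h$ in the full random world,*
$$\mathbb E\,|p_C(h)-\varphi_C|=O(|C|^{-1/2}+J^{-3}),$$
*uniformly in $C$.*

*Proof.* Condition on $\Omega$. The unsampled nodes are placed on the free vertices by a uniform injection. Fix an unsampled node $v\in C$, and let $x$ be its position.

Step 1 mentions at most $Q\ell$ vertices, all determined by $\Omega$. It therefore mentions $x$ with probability $O(1/N)$. Given $x$, Steps 1 and 3 mention a fixed set of at most $2Q\ell$ vertices. The probability that any other unsampled node lands in this set is $O(J^7/N)=O(J^{-3})$.

Outside these events, Lemma 6 and induction over the calls show that training, and evaluation at $x$, proceed identically in the full world and in the experiment. Thus
$$\Pr\bigl[\mathbf 1\{h(x)=+1\}\ne F_C(x)\bigr]=O(J^{-3}).$$

The positions of the unsampled nodes of $C$ form a uniformly random set of at least $|C|-n$ free vertices. The average of $F_C$ over this set has mean $\varphi_C$ and variance $O(1/|C|)$. Finally, the sampled nodes affect $p_C(h)$ by at most $n/|C|$. Adding the three errors proves the lemma. ∎

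**Lemma 9.** $\mathbb E\,|\varphi_R-\varphi_{W_J}|\le4QB^{-t}$.

*Proof.* Fix a free vertex $x$ and all of $\Omega$ except $\pi$. Placing a root at $x$ and placing a node of $W_J$ there give the same graph: in both, $x$ is adjacent to exactly the sampled roots.

Run the experiment with $L_0$ in place of $L$. By Lemma 6, this run is the same for $C=R$ and $C=W_J$, and it does not depend on $\pi$. It makes at most $2Q$ calls, which contain at most $4Q$ sequences.

Any $t$ fixed distinct keys are all true with probability at most $B^{-t}$. So, except with probability $4QB^{-t}$ over $\pi$, none of these sequences satisfies the conclusion of Lemma 7. In each world of the experiment, the only non-root that can have a neighbor is $x$. Lemma 7 therefore shows that none of the sequences unlocks.

By induction over the calls, both experiments with $L$ then coincide with the run with $L_0$, so $F_R(x)=F_{W_J}(x)$. Averaging over $x$ and the rest of $\Omega$ proves the lemma. ∎

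#### 4.3.2 Completing the Proof of Theorem 5

If $\rho_j$ is not sampled, then $W_j$ and $W_{j-1}$ give the same enlarged worlds, so $\varphi_{W_j}=\varphi_{W_{j-1}}$. Markov's inequality and Lemma 8 give
$$\Pr[\rho_j\text{ is accused but not sampled}]\le4J\cdot O(J^{-3}).$$
A union bound over $j$ proves Item 1.

For Item 2, note that
$$\mathrm{loss}_{\mathcal D}(h)=\tfrac12\bigl(1-p_R(h)+p_{W_0}(h)\bigr).$$
Loss at most $1/4$ thus implies $p_R(h)-p_{W_0}(h)\ge1/2$. If also $\mathrm{Acc}(h)=\emptyset$, then summing over $j$ gives $p_{W_J}(h)-p_{W_0}(h)<1/4$. Together these force $p_R(h)-p_{W_J}(h)>1/4$. But Lemmas 8 and 9 give
$$\mathbb E\,|p_R(h)-p_{W_J}(h)|\le4QB^{-t}+O(J^{-1/2}),$$
and Item 2 follows from Markov's inequality. ∎

## 5 A Conversion of Factorial Cost

Let $L$ be any online learner with mistake bound $d$ for $\mathcal H$, and let $\mathcal D$ be realized by $c\in\mathcal H$.

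### 5.1 The Procedure $\mathsf{Climb}$

A *mistake sequence* is a sequence on which $L$ errs at every position. It need not be realizable.

Fix a test size $m$. A *$0$-block* is empty. A *$(k+1)$-block* is a triple $(\omega_1,T,\omega_2)$, where $\omega_1,\omega_2$ are $k$-blocks and $T$ is a list of $m$ examples. So a $k$-block holds $(2^k-1)m$ examples. In a *random* block these are drawn independently from $\mathcal D$.

The following procedure takes a $k$-block and a function $o:X\to\{\pm1\}$, called the *advisor*.

> **Procedure $\mathsf{Climb}$**
>
> $\mathsf{Climb}_0$ returns the empty sequence. $\mathsf{Climb}_{k+1}(o,(\omega_1,T,\omega_2))$ acts as follows, and fails if a recursive call fails.
>
> 1. Let $\sigma=\mathsf{Climb}_k(o,\omega_1)$ and $g=L(\sigma)$.
> 2. If $g$ misclassifies an example of $T$, return $\sigma$ followed by the first such example.
> 3. Let $\tau=\mathsf{Climb}_k(g,\omega_2)$. The advisor here is $g$.
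> 4. If $L(\tau)=g$, fail. Otherwise let $x=\mathsf{Diff}(\sigma,\tau)$ and $\tau'=\tau\circ(x,g(x))$.
> 5. Let $x_1,\dots,x_{k+1}$ be the points of $\tau'$. If $o$ and $g$ agree on all of them, return $\tau'$. Otherwise return $\sigma\circ(x_i,-g(x_i))$ for the first $i$ with $o(x_i)\ne g(x_i)$.

If the advisor is a hypothesis of $L$ given by a known sequence, then $\mathsf{Climb}_k$ can be run with $O(2^k(m+k))$ calls.

**Lemma 10.** *Unless it fails, $\mathsf{Climb}_k(o,\omega)$ returns a mistake sequence of length $k$. If $\omega$ is labeled by $c$, every example $(x,y)$ of that sequence has $y\in\{o(x),c(x)\}$.*

*Proof.* We use induction on $k$. Every appended example contradicts the hypothesis of the sequence it extends, which gives the first claim.

For the second, an example appended in Step 2 is labeled by $c$, and one appended to $\sigma$ in Step 5 is labeled by $o$. By induction, every example $(x,y)$ of $\tau'$ has $y\in\{g(x),c(x)\}$. The sequence $\tau'$ is returned only when $g$ and $o$ agree on all its points. ∎

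In particular, $\mathsf{Climb}_{d+1}(c,\omega)$ fails on every block labeled by $c$, since otherwise $L$ would violate its mistake bound.

A learner cannot use $c$ as an advisor. However, once $\sigma$ is known, Steps 2–4 do not involve $o$, and Step 5 only selects among the $k+2$ candidates
$$\tau',\quad\sigma\circ(x_1,-g(x_1)),\quad\dots,\quad\sigma\circ(x_{k+1},-g(x_{k+1})).$$

Define a procedure $\mathsf{Guess}$, which has no advisor, by two changes. Step 1 calls $\mathsf{Guess}_k(\omega_1)$, and Step 5 selects a candidate uniformly. Step 3 still calls $\mathsf{Climb}_k(g,\omega_2)$. Let $\mathrm{Out}_k(\omega)$ be the set of sequences that $\mathsf{Guess}_k(\omega)$ can return. Induction on $k$ gives the following.

**Observation 11.** *For every $k$-block $\omega$, realizable or not, $\mathsf{Guess}_k(\omega)$ returns each member of $\mathrm{Out}_k(\omega)$ with probability at least $1/(k+1)!$. In particular, $|\mathrm{Out}_k(\omega)|\le(k+1)!$. For every advisor $o$, $\mathsf{Climb}_k(o,\omega)$ either fails or returns a member of $\mathrm{Out}_k(\omega)$.*

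### 5.2 The Existence of Self-Reproducing Hypotheses

A $k$-block $\omega$ *reproduces* a hypothesis $g$ if $\mathsf{Climb}_k(g,\omega)$ returns a sequence $\tau$ with $L(\tau)=g$.

**Lemma 12.** *There are $k\in\{0,\dots,d\}$ and a hypothesis $g$ such that, for a random $k$-block $\omega$,*
$$(1-\mathrm{loss}_{\mathcal D}(g))^m\cdot\Pr[\omega\text{ reproduces }g]\ge2^{-2(d-k)-1}.$$

*Proof.* Let $\theta_k$ be the supremum of the left side over $g$. Let $f_k$ be the supremum, over fixed advisors, of the probability that $\mathsf{Climb}_k$ fails on a random block. Then $f_0=0$, and $f_{d+1}=1$ by Lemma 10.

Consider $\mathsf{Climb}_{k+1}$. Step 1 fails with probability at most $f_k$. Condition on an $\omega_1$ for which it succeeds. This fixes $g$ and leaves $T,\omega_2$ independent. Step 3 then fails with probability at most $f_k$. Step 4 fails only if $g$ is consistent with $T$ and $\omega_2$ reproduces $g$, which has probability at most $\theta_k$.

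Hence $f_{k+1}\le2f_k+\theta_k$, and so
$$1\le\sum_{k=0}^d2^{d-k}\theta_k.$$
If $\theta_k\le2^{-2(d-k)-1}$ for every $k$, the right side would be less than $1$. ∎

*Proof of Theorem 2, Item 1.* Put $m=\lceil(2d+1)/\alpha\rceil$. Choose each $k\in\{0,\dots,d\}$ with probability $2^{-(d-k)-1}$, giving the leftover probability to $k=0$. Run $\mathsf{Guess}_k$ on a random block. Output $L(\sigma)$ if it returns $\sigma$, and a constant hypothesis if it fails. This uses $O(2^dd/\alpha)$ examples and calls.

Take $k$ and $g$ from Lemma 12. Since $e^{-m\,\mathrm{loss}_{\mathcal D}(g)}\ge2^{-2d-1}$, the loss of $g$ is at most $\alpha$. By Observation 11, the output is $g$ with probability at least
$$\frac{2^{-(d-k)-1}\,2^{-2(d-k)-1}}{(k+1)!}
=\frac1{4(d+1)!}\prod_{j=k+2}^{d+1}\frac j8
\ge\frac{7!}{4\cdot8^6\,(d+1)!}
\ge\frac1{209\,(d+1)!}.\qquad∎$$

### 5.3 Construction of a Private Learner

Comparing about $1/\eta$ outputs of the stable learner in pairs would take $d^{(2+o(1))d}$ calls. We avoid this by testing for reproduction directly. We then select with a sparse exponential mechanism, as in [GKM20, GGKM21, Lyu25]. We include its short analysis.

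**Lemma 13 (Sparse Selection).** *Let $\varepsilon,\delta\in(0,1)$. Given sets $\Lambda_1,\dots,\Lambda_r$ of size at most $M$, let $s(g)$ count the sets containing $g$. Put $\gamma=\min\{\delta,\varepsilon/3\}$ and $w=2M/\gamma$. Give each $g$ with $s(g)\ge1$ weight $e^{\varepsilon s(g)/3}$, and give a symbol $\bot$ weight $w$. Sampling in proportion to these weights is $(\varepsilon,\delta)$-differentially private with respect to replacing one set.*

*Proof.* Consider neighboring inputs with total weights $Z,Z'$. On either input, the outcomes that are absent from the other have score one, so their total weight is at most $Me^{1/3}\le\gamma w$. Their total probability is thus at most $\delta$.

The weight of every common outcome changes by a factor of at most $e^{\varepsilon/3}$. Moreover, $Z'\le e^{\varepsilon/3}Z+\gamma w\le e^{2\varepsilon/3}Z$, and symmetrically. So the probability of a common outcome changes by a factor of at most $e^\varepsilon$. ∎

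Set $M=2(d+1)!$ and $\theta=2^{-2d-1}$, take $w$ from Lemma 13, and let
$$r=\Bigl\lceil\frac8{\theta\varepsilon}\ln\frac{3w}\beta\Bigr\rceil,\qquad
m=\Bigl\lceil\frac1\alpha\ln\frac{3Mr}\beta\Bigr\rceil.$$

> **The Private Conversion**
>
> 1. Divide the sample into $r$ batches. Batch $i$ consists of a $k$-block $\omega_{i,k}$ for each $k=0,\dots,d$, and a list $T_i$ of $m$ further examples.
> 2. Let $\Lambda_i$ be the set of hypotheses that are consistent with $T_i$ and are reproduced by some $\omega_{i,k}$.
> 3. Apply Lemma 13 and output the result, replacing $\bot$ by a constant hypothesis.

*Proof of Theorem 2, Item 2.*

*Privacy.* By Observation 11, $|\Lambda_i|\le\sum_{k\le d}(k+1)!\le M$ on every input. One example affects only one set, so Lemma 13 applies.

*Accuracy.* The hypothesis of Lemma 12 belongs to each $\Lambda_i$ independently with probability at least $\theta$. By a Chernoff bound, its score is at least $\theta r/2$ except with probability $e^{-\theta r/8}\le\beta/3$. Given such a score, $\bot$ is selected with probability at most $we^{-\varepsilon\theta r/6}\le\beta/3$.

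The blocks of batch $i$ reproduce at most $M$ hypotheses, and $T_i$ is independent of these blocks. So the probability that some $\Lambda_i$ contains a hypothesis of loss above $\alpha$ is at most $rMe^{-\alpha m}\le\beta/3$.

*Cost.* The sample has at most $r2^{d+1}m$ examples. Enumerate all triples $(i,k,\sigma)$ with $\sigma\in\mathrm{Out}_k(\omega_{i,k})$ by trying all choices in $\mathsf{Guess}$. There are at most $rM$ triples, and finding them takes $rM2^{O(d)}m$ calls.

For each triple, put $g=L(\sigma)$. Run $\mathsf{Climb}$ with advisor $g$ on every block, compare each result with $g$, and evaluate $g$ on every test list. This determines which sets contain $g$, using $r2^{O(d)}m$ calls.

To remove duplicates, keep the triple only if both of the following hold:

- $(i,k)$ is the lexicographically first pair for which $g$ is consistent with $T_i$ and reproduced by $\omega_{i,k}$;
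- $\sigma=\mathsf{Climb}_k(g,\omega_{i,k})$.

The output of $\mathsf{Climb}$ depends on its advisor only as a function, so exactly one triple is kept for each member of $\bigcup_i\Lambda_i$. We now have all candidates and their scores, at a total cost of $r^2M2^{O(d)}m$ calls. Substituting the parameters gives the stated bounds. ∎

## 6 Wrapping Up (Proofs of Theorem 1 and Corollary 3)

*Proof of Theorem 1.* Choose $B$ with $B^t=\kappa(d)$, and run the conversion on the random instance of Theorem 5.

For Item 1, each instance has a hypothesis $h^*$ of loss at most $1/4$ that is output with probability at least $\eta$. If the output $h$ equals $h^*$, then one of three events occurs:

- $h$ has loss at most $1/4$ and $\mathrm{Acc}(h)$ is empty;
- $\mathrm{Acc}(h)$ contains a point outside $S$;
- $\mathrm{Acc}(h^*)$ is nonempty and its least point occurs in $S$.

The last point is determined by the instance, so the third event has probability at most $n/J$. Theorem 5 bounds the other two. Hence $\eta\le16Q/\kappa(d)+o(1)$, and we let $J\to\infty$.

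For Item 2, accuracy and Theorem 5 give
$$\Pr[\text{some point of }S\text{ is accused}]\ge\frac34-\frac{16Q}{\kappa(d)}-o(1).$$
Let $x_i$ be the $i$th sample point. Let $S'$ be obtained by resampling the $i$th example, and let $h'$ be the output on $S'$. The point $x_i$ occurs in $S'$ with probability at most $n/J$. Item 1 of Theorem 5, applied to $S'$, therefore gives $\Pr[x_i\in\mathrm{Acc}(h')]=o(1)$.

Apply privacy for each fixed instance and pair $(S,S')$, and then average:
$$\Pr[x_i\in\mathrm{Acc}(h)]\le e^\varepsilon\Pr[x_i\in\mathrm{Acc}(h')]+\delta=\delta+o(1).$$
Summing over $i$ and letting $J\to\infty$ yields
$$\frac34-\frac{16Q}{\kappa(d)}\le n\delta\le\frac12.$$
Thus $Q\ge\kappa(d)/64$. ∎

*Proof of Corollary 3.* Theorem 1 bounds both quantities below by $\kappa(d)/64=d^{(1-o(1))d}$. Theorem 2 bounds both above by $d!\,2^{O(d)}$. For the private conversion, take $\delta=2^{-d^2}$. Then $n=2^{O(d)}$, so $\delta\le1/(2n)$ for large $d$. ∎

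## 7 Conclusion

Several questions remain open.

1. **The Second-Order Term.** Our bounds are $(d/\log d)^d2^{-O(d)}$ and $d!\,2^{O(d)}$. They differ by a factor of $2^{O(d\log\log d)}$. Is the factorial necessary?
2. **Polynomially Many Examples.** Can a private conversion use $\mathrm{poly}(d)$ examples and $d^{O(d)}$ calls at the same time?
3. **The Standard Optimal Algorithm.** Our hard online learner is optimal for its class, but it is not Littlestone's Standard Optimal Algorithm. Do $2^{O(d)}$ calls suffice when the black box is promised to be that algorithm?
4. **Membership Queries.** If the target can serve as the advisor, $\mathsf{Climb}$ needs no guesses and the password construction becomes easy to defeat. Does constant global stability still require superpolynomially many calls in that setting?
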